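# The largest eigenvalues of the unified CCA and F matrix model: arbitrary dimensions and a sharp tail condition

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $\mathbf Z=\mathbf T^{1/2}\mathbf X$, where $\mathbf X$ is $M_1\times N$ with independent standardized entries. Let $\mathbf U_1,\mathbf U_2$ be mutually orthogonal isometries of ranks $N_1$ and $N-N_2$, independent of $\mathbf X$. Han, Pan and Yang proved the Tracy–Widom law for the largest eigenvalue of
$$\boldsymbol\Omega=(\mathbf Z\mathbf U_2\mathbf U_2^T\mathbf Z^T)^{-1}\mathbf Z\mathbf U_1\mathbf U_1^T\mathbf Z^T$$
when all moments are finite and the dimensions are comparable. We remove every assumption on the ratios of the dimensions. If the fourth powers of the entries are uniformly integrable, the leading eigenvalues have the joint GOE edge limit, for all $\mathbf U_1,\mathbf U_2$, as soon as
$$d=\min(M_1,\,N_1,\,N-N_2-M_1)\to\infty,$$
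however slowly. This condition is necessary. If $d$ exceeds a fixed power of $\log N$, the tail condition $s^4\mathbb P(|X_{ij}|>s)\to0$ suffices, and it cannot be weakened for the class of all designs. We also show that the leading eigenvalues of nested models converge to the Airy$_1$ line ensemble. Applications are given to canonical correlation analysis, MANOVA and the multivariate linear model.

## 1. Introduction

Many tests in multivariate analysis reject when the largest root of a determinantal equation is large. Its null law involves three dimensions: the number of variables and the degrees of freedom for hypothesis and for error. These often have different orders. There may be far fewer groups than variables, or the number of variables may almost exhaust the error degrees of freedom. An approximation that is valid in all such cases, without normality, is therefore useful.

For Gaussian data with proportional dimensions, Johnstone [17] obtained the Tracy–Widom limit. Han, Pan and Zhang [10] treated non-Gaussian F matrices. Han, Pan and Yang [9] then introduced the matrix $\boldsymbol\Omega$, which also covers canonical correlation analysis (CCA), MANOVA and regression. Its two factors are in general dependent. Their theorem assumes moments of all orders. It also requires $M_1$, $N_1$ and $N-N_2-M_1$ to be of order $N$.

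Other work weakens these assumptions in special cases.

- For CCA between two matrices that both have independent entries, Yang [25] proved the limit in the proportional regime under $s^4\mathbb P(|X_{ij}|>s)\to0$. This is the criterion of Lee and Yin [18] for Wigner matrices and of Ding and Yang [6] for covariance matrices.
- For the Gaussian model, Holcomb and Moreno Flores [11] allow more general parameters. They keep the ratio of error degrees of freedom to dimension away from one, and leave the remaining soft edge regime open. Unbalanced complex Jacobi ensembles are studied in [5]. The lower soft edge of the almost square Laguerre ensemble is treated in [20].
- Universality is also known for variance component estimators [7], regularized CCA [19], and covariance matrices whose columns have dependent coordinates and strongly concentrated quadratic forms [4, 21].

To our knowledge, no previous result covers arbitrary $\mathbf U_1,\mathbf U_2$ under a fourth-order tail condition, or non-Gaussian data with unrestricted dimensions. Theorem 2.1 does both. Theorem 2.2 gives the joint limit as the number of variables changes, and Proposition 2.3 shows in what sense the hypotheses are sharp.

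The proof makes no comparison with a Gaussian matrix. We add the rows of $\mathbf X$ one at a time and identify the limit through the characterization of the Airy line ensemble by Huang and Zhang [15]; see [14] for other applications of that characterization. The main work is a barrier estimate on the scale of the edge fluctuations, with no logarithmic loss. The barrier method is due to Batson, Spielman and Srivastava [2], and was used for random covariance matrices on the macroscopic scale in [23, 3]. We also use the idea of following resolvents along characteristics, as in [13, 1, 24]. An edge limit for nested Wigner minors was obtained by Sodin [22].

Section 2 states the results, and Sections 3–5 give the applications. The appendix in Section 6 outlines the proof and reduces it to three statements, which are proved in Sections 7–9.

## 2. Main result on $\boldsymbol\Omega$

We abbreviate
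$$p=M_1,\qquad q=N_1,\qquad n=N-N_2>p,\qquad d=\min(p,q,n-p).$$
The real matrices $\mathbf U_1$ and $\mathbf U_2$ have sizes $N\times q$ and $N\times n$, with $\mathbf U_1^T\mathbf U_1=\mathbf I_q$, $\mathbf U_2^T\mathbf U_2=\mathbf I_n$ and $\mathbf U_1^T\mathbf U_2=0$. The pair may be random, provided it is independent of $\mathbf X$. The matrix $\mathbf T$ is positive definite. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\boldsymbol\Omega$, completed by zeros.

**Condition 1.** The entries $X_{ij}$ are real and independent, with mean zero and variance one. Their laws may depend on $i,j,N$, and they satisfy
$$\lim_{s\to\infty}\ \sup_{N,i,j}\ s^4\,\mathbb P(|X_{ij}|>s)=0,\tag{2.1}$$
$$\max_{i,j}\mathbb E\big[X_{ij}^4\mathbf 1(|X_{ij}|\le N)\big]=O(d^{1/27}).\tag{2.2}$$

**Remark 1.** Condition 1 holds in each of the following cases.

1. The variables $X_{ij}^4$ are uniformly integrable. This includes i.i.d. entries from a fixed law with finite fourth moment.
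2. (2.1) holds and $d\ge(\log N)^{27}$, since (2.1) bounds the left side of (2.2) by $C\log N$. We have not optimized the exponent 27.

Define
$$\mu=\left(\frac{\sqrt{qn}+\sqrt{p(n+q-p)}}{n-p}\right)^2,\qquad \sigma^3=\frac{\mu^2(1+\mu)^2}{\sqrt{pqn(n+q-p)}}.\tag{2.3}$$
Let $\mathcal A_1(s)\ge\mathcal A_2(s)\ge\cdots$, $s\in\mathbb R$, be the Airy$_\beta$ line ensemble with $\beta=1$, normalized as in [15]. At a fixed time it is the joint limit of the rescaled largest GOE eigenvalues. In particular, $\mathcal A_1(0)$ has the Type-1 Tracy–Widom distribution $F_1$.

**Theorem 2.1.** *Suppose that Condition 1 holds and $d\to\infty$. Then $\boldsymbol\Omega$ is well defined with probability tending to one, and for every fixed $r$,*
$$\Big(\frac{\lambda_1-\mu}{\sigma},\dots,\frac{\lambda_r-\mu}{\sigma}\Big)\ \Longrightarrow\ \big(\mathcal A_1(0),\dots,\mathcal A_r(0)\big).\tag{2.4}$$
*In particular, $\mathbb P(\lambda_1\le\mu+\sigma s)\to F_1(s)$, uniformly in $s$ and in $\mathbf T,\mathbf U_1,\mathbf U_2$.*

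**Remark 2.** Lemma 1 below gives $\sigma/\mu\to0$, so $(\mu/\sigma)\log(\lambda_1/\mu)$ also converges to $F_1$. The constants $\log\mu$ and $\sigma/\mu$ are those of [17], without the half-integer corrections. Thus one formula serves for all dimensions.

Let $\mathbf X_k$ consist of the first $k$ rows of $\mathbf X$, and let $\lambda_i^{(k)}$ be the eigenvalues obtained with $\mathbf X_k$ in place of $\mathbf Z$. Put
$$a=\sqrt{qn/\mu},\qquad b=\sqrt{p(n+q-p)/\mu},\qquad \gamma=\frac{\sigma}{1+\mu},\qquad z_k=\frac{(1+\mu)b}{b+p-k}.\tag{2.5}$$

**Theorem 2.2.** *Under the assumptions of Theorem 2.1, let $k(s)=\lfloor p+s\gamma^2b^2\rfloor$. In the sense of finite-dimensional distributions in $i\ge1$ and $s\le0$,*
$$\frac1\gamma\log\frac{1+\lambda_i^{(k(s))}}{z_{k(s)}}+\frac{s^2}4\ \Longrightarrow\ \mathcal A_i(s).$$

**Proposition 2.3.** *(i) If (2.4) holds for every $r$, then $d\to\infty$.*

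*(ii) Let the entries be i.i.d. from a fixed standardized law that violates (2.1). Then (2.4) fails, already for $r=1$, for an F matrix with proportional dimensions.*

*Proof.* (i) If $\min(p,q)<r$ along a subsequence, then $\lambda_r=0$ there, which excludes (2.4). Next, $a+b=n-p$ and
$$(\mu/\sigma)^3=\mu^2ab/(1+\mu)^2\le(n-p)^2.$$
If $n-p$ is bounded along a subsequence, then $(\lambda_1-\mu)/\sigma$ is bounded below by a constant there. This is impossible, because $F_1>0$ everywhere.

(ii) Take $q=p$, $n=2p$ and $(\mathbf U_1,\mathbf U_2)=\mathbf I_{3p}$, so that $\mu=8$ and $\sigma\to0$. Along a subsequence, $p^2\mathbb P(X_{11}^2>40p)$ is bounded away from zero. So, with probability bounded away from zero, some row of $\mathbf X\mathbf U_1$ has squared norm above $40p$. Take the first such row. By independence and Markov's inequality, the same row of $\mathbf X\mathbf U_2$ has squared norm at most $4p$ with conditional probability at least $1/2$. On this event $\lambda_1\ge10$ whenever $\boldsymbol\Omega$ is defined. ∎

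## 3. Unified matrix in CCA

Let $\mathbf Z=\mathbf T^{1/2}\mathbf X+\boldsymbol\mu_z\mathbf 1_N^T$ and $\mathbf Y$ be data matrices of sizes $M_1\times N$ and $M_2\times N$. Write $\mathbf P_N=\mathbf I-N^{-1}\mathbf 1_N\mathbf 1_N^T$, and let $\hat\rho_i$ be the centered sample canonical correlations.

**Corollary 1.** *Suppose that $\mathbf Y$ is independent of $\mathbf X$ and that $\mathbf Y\mathbf P_N$ has rank $M_2$ with probability tending to one. Take $(p,q,n)=(M_1,M_2,N-1-M_2)$. If Condition 1 holds and $\min(M_1,M_2,N-M_1-M_2)\to\infty$, then $\lambda_i=\hat\rho_i^2/(1-\hat\rho_i^2)$ satisfy (2.4).*

Here $\mathbf U_1\mathbf U_1^T$ is the projection onto the row space of $\mathbf Y\mathbf P_N$, and $\mathbf U_2\mathbf U_2^T=\mathbf P_N-\mathbf U_1\mathbf U_1^T$. Both annihilate $\mathbf 1_N$, so the mean drops out. The entries of $\mathbf Y$ may be dependent and need have no moments.

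## 4. Unified matrix in multivariate analysis of variance

Divide $N$ observations in $\mathbb R^p$ into $g$ nonempty groups of arbitrary sizes. Let $\mathbf B$ and $\mathbf W$ be the between-group and within-group matrices of sums of squares and cross-products. Under the null hypothesis, let the data matrix be $\mathbf T^{1/2}\mathbf X+\boldsymbol\mu_0\mathbf 1_N^T$.

**Corollary 2.** *Take $q=g-1$ and $n=N-g$. If Condition 1 holds and $\min(p,g,N-g-p)\to\infty$, then the eigenvalues of $\mathbf W^{-1}\mathbf B$ satisfy (2.4).*

If $\boldsymbol\Pi$ projects onto the vectors that are constant on groups, the two projections are $\boldsymbol\Pi-N^{-1}\mathbf 1_N\mathbf 1_N^T$ and $\mathbf I-\boldsymbol\Pi$. In case 1 of Remark 1, the number of groups may grow arbitrarily slowly compared with $p$.

## 5. Unified matrix in the multivariate linear model

Consider $\mathbf Y=\mathbf D\mathbf B+\mathbf X^T\mathbf T^{1/2}$. The $N\times p_1$ design $\mathbf D$ has full column rank and is independent of $\mathbf X$, and $\mathbf B$ is $p_1\times p_2$. Let $\mathbf H$ and $\mathbf E$ be the hypothesis and error matrices for testing $\mathbf C\mathbf B=\boldsymbol\Gamma$, where $\mathbf C$ has full row rank $g_1$.

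**Corollary 3.** *Take $(p,q,n)=(p_2,g_1,N-p_1)$. If Condition 1 holds and $\min(p_2,g_1,N-p_1-p_2)\to\infty$, then under the null hypothesis the eigenvalues of $\mathbf E^{-1}\mathbf H$ satisfy (2.4).*

Here $\mathbf U_1$ spans the range of $\mathbf D(\mathbf D^T\mathbf D)^{-1}\mathbf C^T$, and $\mathbf U_2$ spans the orthogonal complement of the range of $\mathbf D$.

## 6. Appendix

### 6.1 Outline of the proof

Adding a row to $\mathbf X_k$ changes a rescaled Stieltjes transform $m_k$ by the logarithmic derivative of one quadratic form. We follow the point to the right of the spectrum at which $m_k$ takes a fixed value. This point is the barrier.

We also follow the first three derivatives of the inverse of $m_k$. They bound the distance from the barrier to the spectrum, and this distance in turn bounds their own increments. A separate estimate on the diagonal of the resolvent removes the effect of the fourth moments. These facts make up Theorem 6.1.

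For $k$ near $p$, a second-order expansion then leads to a stochastic equation for the limit of $m_k$ (Proposition 6.3). Proposition 6.4 verifies the behaviour at infinity under which this equation determines the limit.

### 6.2 Reductions and notation

The eigenvalues do not depend on $\mathbf T$, so we take $\mathbf T=\mathbf I$. It suffices to treat an arbitrary deterministic sequence $(\mathbf U_1,\mathbf U_2)$. This gives uniformity, and the random case follows by conditioning. Put $\mathbf P_i=\mathbf U_i\mathbf U_i^T$ for $i=1,2$.

For each entry $X$, let $B$ be the union of $\{|X|>N\}$ and an independent event of probability $N^{-4}$. On $B$, replace $X$ by $\mathbb E(X|B)\pm\operatorname{Var}(X|B)^{1/2}$, with an independent fair sign. Do this independently for all entries. Means and variances are preserved, and the matrix changes with probability $O(N^{-2})$. The new entry satisfies
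$$\mathbb E\tilde X^4\mathbf 1_B\le4N^4(\mathbb EX^2\mathbf 1_B)^2=o(1)$$
uniformly, by (2.1). We also append independent standard Gaussian rows, so that $\mathbf X_k$ is defined for all $k\le n$. We may therefore assume
$$\kappa:=\max_{i,j}\mathbb EX_{ij}^4\le Cd^{1/27},\qquad \max_{i,j}\sup_{s\ge s_N}s^4\mathbb P(|X_{ij}|>s)\to0\quad\text{whenever }s_N\to\infty.\tag{6.1}$$

Write $\|\mathbf B\|_{\rm d}^2=\sum_j|B_{jj}|^2$. For a row $\mathbf x$ and a deterministic complex symmetric $\mathbf B$, split $\mathbf x^T\mathbf B\mathbf x-\operatorname{tr}\mathbf B$ into $Q_{\rm d}=\sum_jB_{jj}(x_j^2-1)$ and $Q_{\rm o}=\sum_{j\ne l}B_{jl}x_jx_l$. Then
$$\mathbb E|Q_{\rm d}|^2\le\kappa\|\mathbf B\|_{\rm d}^2,\qquad \mathbb E|Q_{\rm o}|^2\le2\|\mathbf B\|_F^2,\qquad \mathbb E|Q_{\rm o}|^4\le C\kappa^2\|\mathbf B\|_F^4.\tag{6.2}$$
The last bound follows by applying the Burkholder and Minkowski inequalities twice.

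**Lemma 1.** *We have $a+b=n-p$, $(a+q)(b+p)=(1+\mu)ab$, and*
$$\omega:=\frac1a-\frac1{a+q}=\frac1b-\frac1{b+p},\qquad 2\gamma^3=\frac1{a^2}-\frac1{(a+q)^2}+\frac1{b^2}-\frac1{(b+p)^2}.\tag{6.3}$$
*With $c_*=\min(a,b)$ and $t_0=\omega/\gamma^2$,*
$$t_0\asymp\gamma c_*\asymp d^{1/3},\qquad \gamma\le\sigma/\mu\le Ct_0^{-2},\qquad \gamma^2\max(a,b)\le t_0^{-1}.\tag{6.4}$$

*Proof.* The first identity is the definition of $\mu$. Since $\mu(a^2-b^2)=(q-p)(n-p)$, we get $\mu(a-b)=q-p$. Hence $a+a^2/q=b+b^2/p$, which is the identity for $1/\omega$. Also
$$\mu ab=qn-(q-p)a=pa+qb+pq,$$
which gives the product identity. The right side of the second formula in (6.3) equals
$$\omega\Big(\frac1a+\frac1{a+q}+\frac1b+\frac1{b+p}\Big)=2\omega\Big(\frac1a+\frac1{b+p}\Big)=\frac{2qn}{a^2(a+q)(b+p)}=\frac{2\mu}{(1+\mu)ab}=2\gamma^3.$$
Thus $\gamma^3\asymp\omega/c_*$, and
$$t_0^3\asymp(\gamma c_*)^3\asymp\omega c_*^2=\min\Big(\frac{aq}{a+q},\frac{bp}{b+p}\Big)\asymp\min(a,b,p,q).$$
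If $a\le b$, then $a+a^2/q\ge b\ge(n-p)/2$, so $a\ge\min(q,(n-p)/4)$. The case $b\le a$ is symmetric. Hence $\min(a,b,p,q)\asymp d$.

Finally, $\mu/(1+\mu)\ge q/(a+q)=\omega a$ gives $\sigma/\mu\le1/(t_0\gamma a)\le Ct_0^{-2}$. The last bound in (6.4) follows from $\max(a,b)\le1/\omega$. ∎

For indices $k\ge0$ with $b_k:=b+p-k=n-k-a\ge2$, set
$$h_k=\frac1{\gamma b_k},\qquad t_k=\frac1{\gamma^2}\Big(\frac1b-\frac1{b_k}\Big),\qquad g_k=\frac1\gamma\log\frac{z_{k+1}}{z_k}=h_k+O(\gamma h_k^2).$$
This agrees with the definition of $t_0$. Also $t_p=0$ and $t_k-t_{k+1}=h_kh_{k+1}$. By (6.4), $t_{k(s)}\to-s$ for fixed $s$.

**Adding a row.** Let $\mathbf S_k$ be the compression of $\mathbf P_1$ to
$$\mathcal V_k=\operatorname{ran}(\mathbf P_1+\mathbf P_2)\cap\ker\mathbf X_k.$$
Call $k$ *regular* if $\mathbf X_k\mathbf U_2$ has rank $k$. In that case $\ker\mathbf S_k=\operatorname{ran}\mathbf P_2\cap\ker\mathbf X_k$ has dimension $n-k$. Let $\mathbf K_k$ be the projection onto it. Its orthogonal complement in $\mathcal V_k$ is the range of
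$$\mathbf C=\mathbf U_1-\mathbf P_2\mathbf X_k^T(\mathbf X_k\mathbf P_2\mathbf X_k^T)^{-1}\mathbf X_k\mathbf U_1.$$
We have $\mathbf C^T\mathbf P_1\mathbf C=\mathbf I$ and $\mathbf C^T\mathbf C=\mathbf I+\mathbf U_1^T\mathbf X_k^T(\mathbf X_k\mathbf P_2\mathbf X_k^T)^{-1}\mathbf X_k\mathbf U_1$. So the other eigenvalues of $\mathbf S_k$ are $(1+\lambda_i^{(k)})^{-1}$, $i\le q$. Let $\mathbf v_{k,i}$ be corresponding orthonormal eigenvectors.

Let $\mathbf H_k(z)=(\mathbf I-z\mathbf S_k)^{-1}$ on $\mathcal V_k$, extended by zero, and let $\mathbf x$ be row $k+1$. If $\mathbf K_k\mathbf x\ne0$, then $k+1$ is regular and $\mathcal V_{k+1}=\mathcal V_k\cap\mathbf x^\perp$. Cramer's rule and the Schur complement formula give
$$\frac{\det(\mathbf I-z\mathbf S_{k+1})}{\det(\mathbf I-z\mathbf S_k)}=\frac{\mathbf x^T\mathbf H_k(z)\mathbf x}{\mathbf x^T\mathbf H_k(0)\mathbf x},\qquad \mathbf H_{k+1}=\mathbf H_k-\frac{\mathbf H_k\mathbf x\mathbf x^T\mathbf H_k}{\mathbf x^T\mathbf H_k\mathbf x}.\tag{6.5}$$

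We pass to the edge scale by setting
$$w_{k,i}=\frac1\gamma\log\frac{1+\lambda_i^{(k)}}{z_k},\qquad \phi(w)=\frac\gamma{e^{\gamma w}-1},\qquad \mathbf R_k(w)=\sum_{i\le q}\phi(w-w_{k,i})\mathbf v_{k,i}\mathbf v_{k,i}^T,$$
$$\mathbf G_k(w)=\gamma\mathbf H_k(z_ke^{\gamma w})=\gamma\mathbf K_k-\mathbf R_k(w),\qquad m_k(w)=\gamma a-\operatorname{tr}\mathbf R_k(w).$$
If $k$ is not regular, put $m_k=0$. For regular $k$ we have $\operatorname{tr}\mathbf G_k=h_k^{-1}+m_k$. Define
$$D_k=\mathbf x^T\mathbf G_k\mathbf x-\operatorname{tr}\mathbf G_k,\qquad f_k=h_k\mathbf x^T\mathbf G_k\mathbf x=1+h_km_k+h_kD_k.$$
The logarithmic derivative of the first identity in (6.5) is
$$m_{k+1}(w-g_k)=m_k(w)-f_k'(w)/f_k(w).\tag{6.6}$$
On $(w_{k,1},\infty)$, the function $f_k$ is nondecreasing and at most $\gamma h_k|\mathbf K_k\mathbf x|^2$. Hence (6.5) also gives
$$w>w_{k,1},\ f_k(w)>0\quad\Longrightarrow\quad k+1\text{ is regular and }w_{k+1,1}<w-g_k.\tag{6.7}$$

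We will use the elementary identities
$$\phi'=-\phi(\phi+\gamma),\qquad \phi''=-(2\phi+\gamma)\phi',\qquad \phi'''=-6\phi'^2+\gamma^2\phi',\tag{6.8}$$
$$\phi(y+v)=\frac{\phi(y)}{1+(\phi(y)+\gamma)/\phi(v)}.\tag{6.9}$$
Note that $|1/\phi(v)|\le2|v|$ when $\gamma|v|\le1$.

### 6.3 The barrier estimate

For regular $k$, the function $m_k$ increases from $-\infty$ to $\gamma a$ on $(w_{k,1},\infty)$, and $\gamma a\to\infty$. Let $\zeta_k$ be its inverse. Its deterministic counterpart is
$$\bar\zeta_k(\xi)=\frac{u_k(a-\xi/\gamma)-u_k(a)}\gamma,\qquad u_k(y)=\log\frac{q+y}y+\log\frac{n-y}{n-k-y}.$$
Lemma 1 gives $u_k(a)=\log z_k$ and $\zeta_0=\bar\zeta_0$.

Fix $\xi_0\in\mathbb R$ and a large number $L$. Put $\tau_k=t_k+2\xi_0$ and $\bar w_k=\bar\zeta_k(\xi_0)$, and let $k_*$ be the last index with $\tau_k\ge L$. An index $k\le k_*$ is *good* if it is regular and
$$|\zeta_k^{(l)}(\xi_0)-\bar\zeta_k^{(l)}(\xi_0)|\le\tau_k^{-1/2-l/5},\qquad l=0,1,2,3,\tag{G1}$$
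$$\|\mathbf R_k(\bar w_k)\|_{\rm d}^2\le L/t_0.\tag{G2}$$

**Theorem 6.1 (Barrier estimate).** *There are constants $L_0,C_0$ such that, for all fixed $\xi_0\in\mathbb R$ and $L\ge L_0$,*
$$\limsup_{N\to\infty}\mathbb P(\text{some }k\le k_*\text{ is not good})\le C_0L^{-2/3}.$$

### 6.4 Fluctuation at the right edge and universality

A Nevanlinna function is a holomorphic function on $\mathbb C_+$ with nonnegative imaginary part. We extend it to the lower half-plane by reflection. It is *particle-generated* if the measure in its integral representation is a locally finite sum of unit masses, repetitions allowed. We use the following case of [15, Theorem 1.15], with $\beta=1$ and $\mathfrak d=1/2$.

**Theorem 6.2 (Huang and Zhang).** *Let $(Y_s)_{s\in\mathbb R}$ be random particle-generated Nevanlinna functions, continuous in $s$ for locally uniform convergence. Suppose that (a) and (b) hold.*

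*(a) For nonreal $w,w'$,*
$$dY_s(w)=d\mathcal M_s(w)+\Big(\tfrac12Y_s''+Y_sY_s'-\tfrac12\Big)(w)\,ds,\tag{6.10}$$
*where the $\mathcal M(w)$ are continuous martingales with*
$$d\langle\mathcal M(w),\mathcal M(w')\rangle_s=2\,\partial_w\partial_{w'}\frac{Y_s(w)-Y_s(w')}{w-w'}\,ds.\tag{6.11}$$
*The case $w=w'$ is understood by continuity.*

*(b) There is a tight family $(C_s)$ such that all poles of $Y_s$ are at most $C_s$, and*
$$|Y_s(w)-\sqrt w|\le C_s\frac{(\Im\sqrt w)^{1/2}}{\Im w}\qquad\text{for }\Im w\ge1.$$

*Then the ordered poles of $(Y_s)$ have the law of $(\mathcal A_i(s))$.*

Define
$$m_s^N=m_k\quad\text{for }-t_k\le s<-t_{k+1},\qquad Y_s^N(w)=m_s^N(w-s^2/4)-s/2.$$

**Proposition 6.3.** *The processes $Y^N$ are tight. Every subsequential limit $Y$ is a continuous process of particle-generated Nevanlinna functions, and satisfies (6.10)–(6.11) with local martingales $\mathcal M(w)$.*

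*Moreover, for every $s\in\mathbb R$ and $\tau\ge2L_0$, the following holds with probability at least $1-C\tau^{-2/3}$. The function $Y_s$ has no pole above $\tau^2/4$, and*
$$|Y_s(v^2)-v|\le C\tau^{-3/2}\qquad\text{for }v\in\mathbb C_+,\ |v-\tau/2|<\tau^{1/6}.\tag{6.12}$$
*Here $C$ depends on neither $s$ nor $\tau$.*

**Proposition 6.4.** *Every such limit satisfies (a) and (b) of Theorem 6.2.*

*Proof of Theorems 2.1 and 2.2.* By the last three statements, the poles of every subsequential limit form the Airy$_1$ line ensemble. As shown in Section 8.3, convergence of $m_k$ implies vague convergence of $\sum_i\delta_{w_{k,i}}$. Since the limit is continuous in time and $t_{k(s)}\to-s$, the point processes $\{w_{k(s),i}+s^2/4\}_i$ converge vaguely to $\{\mathcal A_i(s)\}_i$, jointly for finitely many $s$.

Apply Theorem 6.1 with $\xi_0=L+|s|$ and let $L\to\infty$. It shows that $k(s)$ is regular with probability tending to one. By (G1) and (7.4) below, it also shows that $w_{k(s),1}$ is bounded above in probability. The limit has infinitely many points, so the leading points converge jointly. This proves Theorem 2.2.

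At $s=0$ we have $(\lambda_i-\mu)/\sigma=(e^{\gamma w_{p,i}}-1)/\gamma$. Since $\gamma\to0$, Theorem 2.1 follows. ∎

## 7. Proof of Theorem 6.1

In this section, constants $C$ do not depend on $\xi_0$ or $L$. We first choose $L_0$ large, and then take $N$ large depending on $\xi_0$ and $L$. The symbols $\mathbb E_k$, $\mathbb P_k$ and $\|\cdot\|_2$ denote expectation, probability and $L^2$ norm conditional on the first $k$ rows. When $k$ is fixed we drop it from $h,\tau,m,D,f,\mathbf R$.

### 7.1 Deterministic estimates

Let $\beta=\beta_k=b_k/b$. For $k\le k_*$, the number $t_k$ is bounded below, so $1/\beta=1-\gamma^2bt_k\le1+o(1)$. Lemma 1 gives
$$L\le\tau\le2t_0,\qquad h\le2h\beta=2h_p\le\frac C{t_0},\qquad \gamma\le\frac C{\tau^2},\qquad \|\gamma\mathbf K_k\|_F^2=\gamma^2(a+b_k)\le\frac{3\beta}{t_0}.\tag{7.1}$$

Put $\delta_k=h_k^2\beta_k^{1/2}\ge h_k^2/2$. For fixed $\alpha>1$ and $k\le k_*$,
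$$\sum_{j\le k}\delta_j\le Ct_0,\qquad \sum_{j\le k}\delta_j\tau_j^{-\alpha}\le C\tau_k^{1-\alpha}.\tag{7.2}$$
Indeed, if $b_j\le2b$, then $\delta_j\asymp\tau_j-\tau_{j+1}=o(1)$, and we compare the sums with integrals. If there are indices with $b_j>2b$, they satisfy $t_0\ge t_j\ge(2\gamma^2b)^{-1}\ge t_0/2$. Their total weight is
$$\gamma^{-2}b^{-1/2}\sum_{b_j>2b}b_j^{-3/2}\le C(\gamma^2b)^{-1}\le Ct_0.$$

For $0\le\alpha\le5/2$ we have
$$\kappa\min(\tau^{-\alpha},L/t_0)\le C\tau^{1/3-\alpha}.\tag{7.3}$$
If $\tau\ge t_0^{1/3}$, this follows from $\kappa\le Ct_0^{1/9}$. Otherwise $\kappa L/t_0\le t_0^{-5/6}\le\tau^{-5/2}$.

Next, $1/b_k-1/b_0=\omega-\gamma^2t_k\le2\omega$. Differentiating $u_k$ therefore gives $|u_k^{(l)}(y)|\le C\omega c_*^{1-l}$ for $|y-a|\le c_*/4$ and $1\le l\le3$. Also
$$\bar\zeta_k(0)=0,\qquad \bar\zeta_k'(0)=t_k,\qquad \bar\zeta_k''(0)=2-t_k(h_k+h_p).$$
Consequently, uniformly for $k\le k_*$ and $\xi$ in a fixed bounded set,
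$$\bar\zeta_k(\xi)=t_k\xi+\xi^2+o(1+|t_k|),\qquad \bar\zeta_k'(\xi_0)=\tau_k(1+o(1)),\qquad |\bar\zeta_k''|\le C,\qquad |\bar\zeta_k'''|\le C/t_0.\tag{7.4}$$
Finally, for $|\xi-\xi_0|\le\tau^{1/5}$,
$$\bar\zeta_{k+1}(\xi)+g_k-\bar\zeta_k(\xi)=-\frac1\gamma\log\Big(1-\frac{\gamma h}{1+h\xi}\Big)=\frac h{1+h\xi}+O(h^2\tau^{-2}).\tag{7.5}$$

### 7.2 Estimates at a good index

Write $w_*=\zeta_k(\xi_0)$, $\phi_i=\phi(w_*-w_{k,i})>0$ and $\phi_i'=\phi'(w_*-w_{k,i})$. Let $\rho=\tau^{6/5}$, and let $\mathcal B_r$ be the closed disc with centre $w_*$ and radius $r\rho$.

**Lemma 2.** *Suppose that $k$ is regular and satisfies (G1). On $\mathcal B_8$, each of*
$$\phi(w-w_{k,i})/\phi_i,\qquad \phi'(w-w_{k,i})/\phi_i',\qquad \tau m'(w)$$
*is within $1/100$ of $1$. In particular, $w_{k,1}<w_*-8\rho$. Moreover, on $\mathcal B_8$,*
$$|m''|\le C\tau^{-3},\qquad |m'''|+\|\mathbf R'\|_F^2\le C\tau^{-5},\qquad \|\mathbf R\|_F^2\le C\tau^{-1},\qquad \|\mathbf R\|\le C\tau^{-5/4},$$
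$$|\mathbf R(w)_{jj}|+\tau^{5/4}|\mathbf R'(w)_{jj}|\le C\,\mathbf R(\bar w_k)_{jj}.$$

*Proof.* By (G1) and (7.4), $\zeta_k'(\xi_0)/\tau$ is close to $1$, $|\zeta_k''(\xi_0)|\le C$ and $|\zeta_k'''(\xi_0)|\le C/\tau$. Hence $\tau m'(w_*)$ is close to $1$, and
$$m'''(w_*)=3\zeta_k''^2/\zeta_k'^5-\zeta_k'''/\zeta_k'^4\le C\tau^{-5}.$$
By (6.8),
$$\sum_i\phi_i^2\le\sum_i|\phi_i'|=m'(w_*),\qquad \sum_i\phi_i^4\le\sum_i\phi_i'^2\le m'''(w_*)/6.$$
Thus $\phi_i\le C\tau^{-5/4}$ and $(\phi_i+\gamma)\rho\le C\tau^{-1/20}$. The first assertion now follows from (6.9) and (6.8).

The other bounds follow by comparing term by term with the values at $w_*$ and at $\bar w_k\in\mathcal B_1$. For $m''$ we also use the Cauchy–Schwarz inequality, which gives $\sum_i(2\phi_i+\gamma)|\phi_i'|\le C\tau^{-3}$. ∎

Suppose now that $k$ is good. Put $A_0=\sup_{\mathcal B_6}|D|$ and $A_1=\sup_{\mathcal B_6}|D'|$. By Lemma 2, (G2) and (7.1), on $\mathcal B_8$,
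$$\|\mathbf G_k\|_F^2\le\frac{C\beta}\tau,\qquad \|\mathbf G_k\|_{\rm d}^2\le C\beta\min\Big(\frac1\tau,\frac L{t_0}\Big),\qquad \|\mathbf G_k'\|_{\rm d}^2\le C\tau^{-5/2}\min\Big(\tau^{-5/2},\frac L{t_0}\Big).$$
Then (6.2), (7.3) and Cauchy's formula give
$$\|A_0\|_2\le C\beta^{1/2}\tau^{-1/3},\qquad \|A_1\|_2\le C\tau^{-7/3}.\tag{7.6}$$

Define the event
$$\mathcal E_k=\{hD(\bar w_k)\ge-1/4,\ \ hA_1\le\tau^{-5/4}\}.$$
On $\mathcal B_6$ we have $h|m|\le h(|\xi_0|+C\tau^{1/5})=o(1)$. Hence
$$\Re f\ge1/2\quad\text{on }\mathcal B_6\text{ whenever }\mathcal E_k\text{ holds}.\tag{7.7}$$
In particular, $k+1$ is then regular, by (6.7).

**Lemma 3.** *At a good index,*
$$\mathbb P_k(\mathcal E_k^c)\le Ch^2\beta\tau^{-2/3},\tag{7.8}$$
$$\mathbb P_k(\mathcal E_k^c)\le Ch^2\tau^{-13/6}+o(1)\,h^2\big(t_0^{-1}+\tau^{-2}\big),\tag{7.9}$$
*where $o(1)$ is deterministic and uniform in $k$.*

*Proof.* Chebyshev's inequality and (7.6) give (7.8). They also give $\mathbb P_k(hA_1>\tau^{-5/4})\le Ch^2\tau^{-13/6}$.

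Let $\mathbf B=h\mathbf G_k(\bar w_k)$ and split $hD(\bar w_k)=Q_{\rm d}+Q_{\rm o}$. By (7.1),
$$\kappa^2\|\mathbf B\|_F^4\le C\kappa^2t_0^{-2}h^2\tau^{-2}=o(1)h^2\tau^{-2}.$$
By (6.2), this bounds $\mathbb P_k(|Q_{\rm o}|>1/8)$ up to a constant.

For the diagonal part we use the Fuk–Nagaev inequality [8]. For independent centered $\eta_j$ of total variance at most $V$, and $x,y>0$, it states that
$$\mathbb P\Big(\sum_j\eta_j\ge x\Big)\le\sum_j\mathbb P(\eta_j>y)+\Big(\frac{eV}{xy}\Big)^{x/y}.$$
Take $\eta_j=-B_{jj}(x_j^2-1)$, $x=1/8$ and $y=1/16$. The last term is at most $C\kappa^2\|\mathbf B\|_F^4$.

Write $R_{jj}=\mathbf R(\bar w_k)_{jj}$. We have $-hR_{jj}\le B_{jj}\le h\gamma=o(1)$, so $\eta_j>1/16$ forces $hR_{jj}x_j^2>1/16$. Since $hR_{jj}\le C/t_0\to0$, (6.1) and (G2) give
$$\sum_j\mathbb P_k(\eta_j>1/16)\le o(1)h^2\sum_jR_{jj}^2=o(1)h^2/t_0.\qquad∎$$

### 7.3 One step of the barrier

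For a good index $k<k_*$, put
$$\Delta_k=\mathbf 1_{\mathcal E_k}\big[(\zeta_{k+1}-\bar\zeta_{k+1})-(\zeta_k-\bar\zeta_k)\big].$$

**Lemma 4.** *For $l=0,1,2,3$,*
$$|\mathbb E_k\Delta_k^{(l)}(\xi_0)|\le C\delta_k\tau^{-5/3-l/5},\qquad \|\Delta_k^{(l)}(\xi_0)\|_2\le Ch\tau^{-4/3-l/5}.$$

*Proof.* On $\mathcal E_k$, formula (6.6) reads $m_{k+1}(\cdot-g_k)=m-m'J$, where
$$J=\frac{h(1+D'/m')}f=\frac h{1+hm}+\frac{h\ell}f,\qquad \ell=\frac{D'}{m'}-\frac{hD}{1+hm}.$$
Put $A=\tau A_1+hA_0$ and $\nu=h(1+\tau A_1)$. By (7.1) and (7.6),
$$\|A\|_2\le C\tau^{-4/3},\qquad \|\nu\|_2\le Ch.$$
On $\mathcal B_6$ we have $|\ell|\le CA$ and $\mathbb E_k\ell=0$. On $\mathcal E_k$ we also have $\nu\le1$ and $|J|\le C\nu$. Cauchy's estimate then gives $|J'|\le C(h^2/\tau+hA/\rho)$ on $\mathcal B_2$.

Let $|\xi-\xi_0|\le\tau^{1/5}$. By Lemma 2 and Rouché's theorem, on $\mathcal E_k$ each of the equations
$$m(w)=\xi,\qquad (m-m'J)(w')=\xi$$
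has exactly one solution in $\mathcal B_2$. These solutions are analytic in $\xi$ and real for real $\xi$. By (6.7) and (7.7), they are the continuations of $\zeta_k(\xi)$ and $\zeta_{k+1}(\xi)+g_k$.

From $m(w')-m(w)=m'(w')J(w')$ we get $|w'-w|\le C\nu$. Taylor's formula gives $w'-w=J(w')+O(\nu^2\tau^{-2})$. Replace $J(w')$ by $J(w)$ using the bound on $J'$, and subtract (7.5). Since $h\le\nu$ and $h\le C/\tau$, we obtain
$$\Delta_k(\xi)=\mathbf 1_{\mathcal E_k}\Big[\frac{h\ell(w)}{f(w)}+O\big(\nu^2\tau^{-2}+\nu hA/\rho\big)\Big].$$
This shows that $\|\Delta_k(\xi)\|_2\le Ch\tau^{-4/3}$. The error term has expectation $O(h^2\tau^{-2})$.

The point $w$ depends only on the first $k$ rows, so $\mathbb E_k\ell(w)=0$. Hence, by (7.6)–(7.8),
$$\Big|\mathbb E_k\frac{\mathbf 1_{\mathcal E_k}h\ell}f\Big|=h\Big|\mathbb E_k\,\ell\Big(\frac{\mathbf 1_{\mathcal E_k}}f-\frac1{1+hm}\Big)\Big|\le Ch\|A\|_2\big(h\|A_0\|_2+\mathbb P_k(\mathcal E_k^c)^{1/2}\big)\le C\delta_k\tau^{-5/3}.$$
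Cauchy's formula on $|\xi-\xi_0|=\tau^{1/5}$ completes the proof. ∎

### 7.4 One step of the diagonal

Put
$$\hat h_k=\frac{h_k}{1+h_k\xi_0},\qquad \mathbf W_k=\hat h_k\mathbf G_k(\bar w_k),\qquad \Phi_k=\|\mathbf W_k\|_{\rm d}^2+h_p^2/t_0.$$

**Lemma 5.** *If $k<k_*$ is good and $b_k\le2b$, then*
$$\mathbb E_k[\mathbf 1_{\mathcal E_k}\Phi_{k+1}]\le(1+Ch^2\tau^{-17/12})\Phi_k.$$

*Proof.* Here $h\asymp h_p$. Write $\mathbf W=\mathbf W_k$ and $\hat z_k=z_ke^{\gamma\bar w_k}$, and let
$$\tilde{\mathbf W}=\gamma\hat h_{k+1}\mathbf H_k(\hat z_{k+1})=\hat h_{k+1}\mathbf G_k(\tilde w),\qquad \tilde w=\bar w_{k+1}+g_k=\bar w_k+O(h).$$
The ratio $\hat z_k/\hat h_k$ does not depend on $k$, while $1/(\gamma\hat h_k)=b_k+\xi_0/\gamma$ decreases by one at each step. Hence $\tilde{\mathbf W}^{-1}=\mathbf W^{-1}-\mathbf I$ on $\mathcal V_k$. Together with (6.5), this gives
$$\tilde{\mathbf W}-\mathbf W=\mathbf W\tilde{\mathbf W},\qquad \mathbf W_{k+1}=\tilde{\mathbf W}-\tilde{\mathbf W}\mathbf x\mathbf x^T\tilde{\mathbf W}/\chi,\qquad \chi=\mathbf x^T\tilde{\mathbf W}\mathbf x,$$
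the second identity holding on $\mathcal E_k$.

By (7.7), $\chi\ge1/3$ on $\mathcal E_k$. Also $\mathbb E_k\chi-1=\hat h_{k+1}(m(\tilde w)-\xi_0+\gamma)=O(h/\tau)$. So (7.6) and (7.8) imply
$$\|\mathbf 1_{\mathcal E_k}/\chi-1\|_2\le Ch\tau^{-1/3}.\tag{7.10}$$

Let $y_j$ be the diagonal entries of $|\mathbf W|=\hat h_k(\gamma\mathbf K_k+\mathbf R(\bar w_k))$. Since $y_j\le|W_{jj}|+2\hat h_k\gamma(\mathbf K_k)_{jj}$, (7.1) gives $\sum y_j^2\le C\Phi_k$. By (G2) we also have $\sum y_j^2\le Ch^2L/t_0$.

Since $\|\mathbf W\|\le Ch\tau^{-5/4}$, we have $|\tilde{\mathbf W}|\preceq2|\mathbf W|$. Thus $\tilde W_{jl}^2\le4y_jy_l$ and $(\tilde{\mathbf W}^2)_{jj}\le Ch\tau^{-5/4}y_j$. These two bounds give $\sum_l\tilde W_{jl}^4\le Ch^2y_j^2\min(\tau^{-5/2},L/t_0)$. By (7.3),
$$\mathbb E_k(\tilde{\mathbf W}\mathbf x)_j^4\le3\big((\tilde{\mathbf W}^2)_{jj}\big)^2+\kappa\sum_l\tilde W_{jl}^4\le Ch^2\tau^{-13/6}y_j^2.\tag{7.11}$$

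Let $e_j=\mathbf 1_{\mathcal E_k}(\mathbf W_{k+1}-\mathbf W)_{jj}$. Using $\mathbf W\tilde{\mathbf W}-\tilde{\mathbf W}^2=-\mathbf W\tilde{\mathbf W}^2$, we find
$$\mathbb E_ke_j=-(\mathbf W\tilde{\mathbf W}^2)_{jj}-\mathbb P_k(\mathcal E_k^c)(\mathbf W\tilde{\mathbf W})_{jj}-\mathbb E_k\big[(\tilde{\mathbf W}\mathbf x)_j^2(\mathbf 1_{\mathcal E_k}/\chi-1)\big].$$
By (7.8), (7.10) and (7.11),
$$|\mathbb E_ke_j|\le Ch^2\tau^{-17/12}y_j,\qquad \mathbb E_ke_j^2\le Ch^2\tau^{-13/6}y_j^2.$$
The lemma follows by expanding $\sum_j(W_{jj}+e_j)^2$ and using $|W_{jj}|\le y_j$. ∎

### 7.5 Completion of the proof

Let $k_1$ be the first index with $b_k\le2b$. For $k\le k_1$ we have $\tau_k\ge t_0/3$. For these indices, (G1) and Lemma 2 give $\|\mathbf R_k(\bar w_k)\|_F^2\le C/t_0$, so (G1) implies (G2). In particular, $0$ is good.

Let $I_k$ be the indicator that $0,\dots,k$ are good and $\mathcal E_0,\dots,\mathcal E_{k-1}$ hold. It depends only on the first $k$ rows. At the first $k\le k_*$ with $I_k=0$, one of three things happens.

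*The event $\mathcal E_{k-1}$ fails.* By (7.9) and (7.2), the total probability of this is at most $CL^{-7/6}+o(1)$.

*The event $\mathcal E_{k-1}$ holds, but (G1) fails.* In this case
$$\zeta_k^{(l)}(\xi_0)-\bar\zeta_k^{(l)}(\xi_0)=\sum_{j<k}I_j\Delta_j^{(l)}(\xi_0).$$
By Lemma 4 and (7.2), the predictable part of this sum is at most $C\tau_k^{-2/3-l/5}\le\frac12\tau_k^{-1/2-l/5}$ in absolute value. The martingale part has variance at most $C\tau_k^{-5/3-2l/5}$ at each fixed $k$. Apply Doob's inequality on each block $\{k:2^iL\le\tau_k<2^{i+1}L\}$. The total probability is at most
$$C\sum_{i\ge0}(2^iL)^{-2/3}\le CL^{-2/3}.$$

*Only (G2) fails.* Then $k>k_1$, and $\Phi_k\ge Lh_p^2/(Ct_0)$ by (7.1). Put $\Psi_{k_1}=I_{k_1}\Phi_{k_1}$ and $\Psi_{j+1}=I_j\mathbf 1_{\mathcal E_j}\Phi_{j+1}$ for $j\ge k_1$. We have $\Psi_{k_1}\le Ch_p^2/t_0$, and Lemma 5 gives
$$\mathbb E_j\Psi_{j+1}\le(1+Ch_j^2\tau_j^{-17/12})\Psi_j.$$
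The product of these factors is bounded, by (7.2). The maximal inequality for nonnegative supermartingales bounds the probability by $C/L$.

Adding the three bounds proves Theorem 6.1. ∎

## 8. Proof of Proposition 6.3

### 8.1 Expansion of one step

Fix $T>0$ and $L\ge L_0$, and take $\xi_0=L+T$. Every index with $|t_k|\le T+1$ is then at most $k_*$. Let $k$ be such an index, and suppose that it is good. In this subsection $w,w'$ range over a compact subset of $\mathbb C\setminus\mathbb R$, and constants may depend on this set, $L$ and $T$.

The point $w_*$ is bounded, and $|\phi(w-w_{k,i})|\le C\phi_i$. For small $\phi_i$ this follows from (6.9). Otherwise it follows from $|\phi(v)|\le\gamma/|\sin(\gamma\Im v)|$. By (6.9) again,
$$|m(w)-\xi_0|\le C\sum_i\phi_i(\phi_i+\gamma)=Cm'(w_*).$$
Hence
$$|m(w)|+\|\mathbf G_k(w)\|_F\le C,\qquad \|\mathbf G_k(w)\|_{\rm d}^2\le C/t_0.\tag{8.1}$$
Rearranging (6.9) and summing over $i$ gives
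$$\operatorname{tr}\mathbf G_k(w)\mathbf G_k(w')=\gamma^2(n-k)+\phi(w-w')\big(m(w)-m(w')\big)-\gamma\big(\gamma a-m(w)\big).$$
The first and last terms are $o(1)$. The covariance $\mathbb E_kD(w)D(w')$ is twice this trace plus a fourth cumulant term, which is $O(\kappa/t_0)=o(1)$ by (8.1). Therefore
$$\mathbb E_kD(w)D(w')=2\,\frac{m(w)-m(w')}{w-w'}+o(1).\tag{8.2}$$
By analyticity, (8.2) may be differentiated. In particular, $\mathbb E_kDD'=m''+o(1)$.

Let $A=1+|D(\bar w_k)|+\sup|D|$, with the supremum over a slightly larger compact set. Split $D$ into its diagonal and off-diagonal parts. By (6.2), (8.1) and Cauchy's formula,
$$\mathbb E_kA^2\le C,\qquad \mathbb E_k\big[A^2\min(1,hA)\big]\le C\big(\kappa/t_0+h\kappa^{3/2}\big)=o(1).\tag{8.3}$$

For any index $k$, let $\Lambda_k=f_k'/f_k$ if $k+1$ is regular, and $\Lambda_k=0$ otherwise. Since $\Im f_k\ge0$ on $0<\Im w<\pi/\gamma$, the gradient estimate for nonnegative harmonic functions gives $|f_k'|\le C|\Im f_k|$ on our compact sets. So $|\Lambda_k|\le C$ there, whether or not $k$ is good. At a good index,
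$$\Lambda_k=h(m'+D')+O\big(hA\min(1,hA)\big),$$
$$\Lambda_k=h(m'+D')-h^2(m'+D')(m+D)+O\big(h^2A^2\min(1,hA)\big).$$
If $hA$ is below a small constant, then $k+1$ is regular by (6.7), and these are Taylor expansions. Otherwise they follow from $|\Lambda_k|\le C$.

Put $\eta_k(w)=-\Lambda_k(w+g_k)+\mathbb E_k\Lambda_k(w+g_k)$. These are uniformly bounded martingale differences. By (8.2) and (8.3),
$$m(w+g_k)-m(w)=hm'+\tfrac12h^2m''+o(h^2),$$
$$\mathbb E_k\Lambda_k(w+g_k)=hm'+h^2m''-h^2(mm'+m'')+o(h^2).$$
So when $k$ is good and $k+1$ is regular, (6.6) becomes
$$m_{k+1}(w)-m_k(w)=\eta_k(w)+h^2\big(\tfrac12m''+mm'\big)(w)+o(h^2).\tag{8.4}$$
The first expansion of $\Lambda_k$ gives $\|\eta_k(w)+hD'(w+g_k)\|_2=o(h)$ and $|\eta_k|\le C\min(1,hA)$. Hence, at a good index,
$$\mathbb E_k\eta_k(w)\eta_k(w')=2h^2\partial_w\partial_{w'}\frac{m(w)-m(w')}{w-w'}+o(h^2),\qquad \mathbb E_k|\eta_k(w)|^4=o(h^2).\tag{8.5}$$
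All these error bounds are deterministic and uniform in $k,w,w'$.

### 8.2 Passage to the limit

Let $\mathcal M_s^N$ be the sum of the $\eta_k$ over the steps made in the time interval $(-T,s]$. Neither $m^N$ nor $\mathcal M^N$ depends on $L$. By Theorem 6.1, all the indices concerned are good with probability at least $1-C_0L^{-2/3}-o(1)$, and $L$ is arbitrary.

The time steps are $h_k^2(1+o(1))$. By (8.1), $m^N$ is bounded in probability, uniformly on $[-T,T]$ and on compact sets of $w$. By (8.4) and (8.5), uniformly on the same sets,
$$m_s^N-m_{-T}^N=\mathcal M_s^N+\int_{-T}^s\Big(\tfrac12(m_u^N)''+m_u^N(m_u^N)'\Big)du+o_{\mathbb P}(1),$$
$$\langle\mathcal M^N(w),\mathcal M^N(w')\rangle_s=2\int_{-T}^s\partial_w\partial_{w'}\frac{m_u^N(w)-m_u^N(w')}{w-w'}\,du+o_{\mathbb P}(1).$$
By the fourth moment bound in (8.5), the largest jump of $\mathcal M^N(w)$ tends to zero in probability. By the same bound, its quadratic covariations differ from the predictable ones by $o_{\mathbb P}(1)$.

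We now apply three standard facts [16, Chapters VI and IX]:

- Martingales whose predictable brackets are tight with continuous limits are tight.
- A limit of martingales with uniformly bounded jumps is a local martingale.
- For such martingales the quadratic covariations converge jointly with the processes.

Together with Montel's theorem, these show that $m^N$ is tight as a process of holomorphic functions. Every limit $m_s$ is continuous and satisfies the two displayed identities without error terms. A diagonal argument in $T$ gives a process on $\mathbb R$.

For a deterministic $C^1$ path $w_s$ in $\mathbb C_+$, Cauchy's formula and the stochastic Fubini theorem give
$$d[m_s(w_s)]=(dm_s)(w_s)+m_s'(w_s)\,dw_s.\tag{8.6}$$
Apply this to $Y_s(w)=m_s(w-s^2/4)-s/2$. The drift is
$$\tfrac12Y''+(Y+\tfrac s2)Y'-\tfrac s2Y'-\tfrac12,$$
which proves (6.10). The covariation is (6.11).

### 8.3 The poles and the estimate (6.12)

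Put $\hat w=(e^{\gamma w}-1)/\gamma$, and define $\hat w_{k,i}$ in the same way. Then
$$m_k(w)=\gamma a+\sum_i\frac{1+\gamma\hat w_{k,i}}{\hat w_{k,i}-\hat w}$$
is a Nevanlinna function of $\hat w$. Locally uniform convergence of Nevanlinna functions implies vague convergence of their measures. Since $\gamma\to0$, the measure of a limit of $m_k$ is the vague limit of $\sum_i\delta_{w_{k,i}}$. Thus every limit is particle-generated.

Given $s$ and $\tau\ge2L_0$, apply Theorem 6.1 with $\xi_0=(\tau+s)/2$ and $L=\tau/2$. Constants are again independent of these choices. Let $k$ be the index at time $s$, so that $\tau_k\to\tau$, and suppose that it is good.

By Lemma 2, on $|\xi-\xi_0|\le\tau_k^{1/5}$,
$$|\zeta_k'''|=|3m''^2/m'^5-m'''/m'^4|\le C/\tau.$$
Expand $\zeta_k$ to second order at $\xi_0$, and use (G1) and (7.4). This gives
$$\zeta_k(\xi)=\xi^2-s\xi+O(\tau^{-1/2})\qquad\text{for }|\xi-\xi_0|\le\tau^{1/6}.$$
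Since $|m'|\le C/\tau$ on $\mathcal B_8$, it follows that $m_k(\xi^2-s\xi)=\xi+O(\tau^{-3/2})$. With $v=\xi-s/2$, this is (6.12) for $Y^N_s$. Lemma 2 also gives $w_{k,1}+s^2/4<\tau^2/4$. Both properties pass to the limit, and the proposition is proved. ∎

## 9. Proof of Proposition 6.4

All constants in this section are uniform in $s$. Let $\mathcal S=\{w:\Im w\ge1,\ \arg w\ge\pi/4\}$.

**Step 1: a pointwise bound.** Fix $Q\ge10$, and let $w\in\mathcal S$ with $|w|$ large. Put $\tau=|w|^Q$ and $y=\Im\sqrt w\ge|w|^{1/2}/3$. For $s-\tau\le u\le s$, define
$$v_u=\sqrt w+\frac{s-u}2,\qquad \eta_u=\Im(v_u^2)=\Im w+y(s-u),\qquad V_u=\eta_u\big(Y_u(v_u^2)-v_u\big).$$
By (6.12) at time $s-\tau$, we have $|V_{s-\tau}|\le1$ with probability at least $1-C\tau^{-2/3}$. By (6.10) and the chain rule (8.6),
$$dV_u=\eta_u\,(d\mathcal M_u)(v_u^2)+\tfrac12\eta_uY_u''(v_u^2)\,du+\Big(Y_u'(v_u^2)-\frac y{\eta_u}\Big)V_u\,du.$$

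At a point of imaginary part $\eta$, the Nevanlinna representation and (6.11) give
$$|Y'|\le\frac{\Im Y}\eta,\qquad |Y''|\le\frac{2\Im Y}{\eta^2},\qquad \frac d{du}\langle\mathcal M,\overline{\mathcal M}\rangle\le\frac{2\Im Y}{\eta^3}.\tag{9.1}$$
Stop the process when $|V_u|$ reaches $|w|^{1/8}$. Before that time,
$$\Im Y_u(v_u^2)\le y+\frac{|w|^{1/8}}{\eta_u}\le2y,\qquad \Re\Big(Y_u'(v_u^2)-\frac y{\eta_u}\Big)\le\frac{|w|^{1/8}}{\eta_u^2}.$$
Apply Itô's formula to $(1+|V_u|^2)^{1/2}$. Since $|w|^{1/4}\le y\eta_u$, its drift is bounded above by $Cy/\eta_u$. The same bound holds for the rate of its quadratic variation. Moreover,
$$\int_{s-\tau}^s\frac y{\eta_u}\,du\le C_Q\log|w|.$$
The exponential inequality for continuous local martingales yields
$$\mathbb P\Big(|Y_s(w)-\sqrt w|\ge\frac{|w|^{1/8}}{\Im w}\Big)\le C|w|^{-2Q/3}+\exp\Big(-\frac{|w|^{1/4}}{C_Q\log|w|}\Big).\tag{9.2}$$

**Step 2: a uniform bound on $\mathcal S$.** Apply (9.2) on a net in $\mathcal S$ of local mesh $|w|^{-2}$. Between the net points, use Harnack's inequality and the first bound in (9.1). Since $Q$ is arbitrary, there are random variables $R_s\ge1$, with every moment bounded uniformly in $s$, such that
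$$|Y_s(w)-\sqrt w|\le\frac{2|w|^{1/8}}{\Im w}\qquad\text{for }w\in\mathcal S,\ |w|\ge R_s.\tag{9.3}$$
In particular,
$$\Im Y_s(i)\le R_s\,\Im Y_s(iR_s)\le CR_s^{3/2}.$$
By (9.1) and Harnack's inequality, the brackets of $\mathcal M(w)$ are therefore integrable on bounded time intervals. So the $\mathcal M(w)$ are true martingales, which proves (a).

**Step 3: the remaining sector.** By Proposition 6.3, we may enlarge $R_s$ so that it exceeds every pole of $Y_s$, while the family $(R_s)$ stays tight.

Consider $w^{7/8}(Y_s(w)-\sqrt w)$ on $\{|\arg w|\le\pi/4,\ |w|\ge2R_s\}$. It is holomorphic and of polynomial growth. By (9.3) and reflection, it is bounded by $3$ on the two rays. On the arc it is bounded in terms of $R_s$, by the Nevanlinna representation and (9.3) at $iR_s$. The Phragmén–Lindelöf principle gives
$$|Y_s(w)-\sqrt w|\le C(R_s)|w|^{-7/8}$$
throughout this region.

For $w\in\mathbb C_+$ we have $(\Im\sqrt w)^{1/2}/\Im w\ge\frac12|w|^{-3/4}$, so the bound in (b) holds in that region. On $\mathcal S\cap\{|w|\ge R_s\}$ it follows from (9.3), because $\Im\sqrt w\ge|w|^{1/2}/3$ there. On the remaining compact set $\{\Im w\ge1,\ |w|\le2R_s\}$, it holds with a constant depending only on $R_s$, again by the Nevanlinna representation. This proves (b), and completes the proofs of Theorems 2.1 and 2.2. ∎
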